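# Best m-term Wavelet Approximation in the Uniform Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the widths of best $m$-term approximation by a sufficiently regular orthogonal wavelet basis for the limiting embeddings of Besov and Lizorkin-Triebel spaces into $L_\infty$ and $W^k_\infty$. The order is $m^{-1/\max(p,q)}$ for $B^{k+d/p}_{p,q}$ with $p<\infty$, $q\le1$, and $m^{-1/p}$ for $F^{k+d/p}_{p,q}$ with $p\le1$. For the Sobolev space $W^{k+d}_1$, $d\ge2$, it is $m^{-1}$. Partial sums of the wavelet expansion can lose a full power of $m$. In the homogeneous setting we also identify the approximation spaces as real interpolation spaces. They are described by Lorentz norms of the wavelet coefficients exactly when the order of approximation exceeds one.

## 1 Introduction

Let $\Phi$ be an orthogonal wavelet basis on $\mathbb R^d$, and write $\Sigma_m$ for the set of linear combinations of at most $m$ of its elements. For quasi-normed spaces $Y\hookrightarrow X$, the errors and the widths of best $m$-term approximation are
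$$
\sigma_m(f,\Phi)_X:=\inf_{g\in\Sigma_m}\|f-g\,|X\|,\qquad 
\sigma_m(Y,X,\Phi):=\sup_{\|f|Y\|\le1}\sigma_m(f,\Phi)_X .
$$
Building on DeVore, Jawerth and Popov [5] and Kyriazis [13], Hansen and Sickel [11] found the order of these widths for all embeddings between Besov and Lizorkin-Triebel spaces, apart from the scale $F^s_{\infty,q}$. This includes $X=L_{p_1}$ for $1<p_1<\infty$, and they also discuss $L_1$.

The uniform norm is reached only through the embeddings $B^0_{\infty,1}\hookrightarrow L_\infty\hookrightarrow B^0_{\infty,\infty}$. These suffice in the non-limiting situations. In the limiting ones, Theorems 3 and 4 of [11] give, for $q\le1$ and $p\le 1$ respectively,
$$
\begin{aligned}
m^{-\min(\frac1p,\frac1q)}&\lesssim\sigma_m(\dot B^{d/p}_{p,q},L_\infty,\Phi)\lesssim m^{-\min(\frac1p,\frac1q-1)},\\
m^{-\frac1p}&\lesssim\sigma_m(\dot F^{d/p}_{p,q},L_\infty,\Phi)\lesssim m^{1-\frac1p}.
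\end{aligned}\tag{1}
$$
The two sides agree only for Besov spaces with $1/q\ge1+1/p$. For $\dot B^d_{1,1}$ the upper bound does not even tend to zero.

The closest earlier work changes either the dictionary or the norm. DeVore, Petrushev and Yu [7] obtained the uniform rate $m^{-1/\tau}$ on $B^{d/\tau}_{\tau,\tau}$, $\tau\le1$, and Dahmen and Petrushev [4] extended their "push-the-error" method. These papers use the scaling functions of all levels. That system is redundant, and its elements are not finite sums of wavelets. Hangelbroek and Ron [10] treat Gaussians in $L_\infty$ under the relation $1/q=1+1/p$. Ivanov and Petrushev [12] prove Jackson and Bernstein estimates in the weaker norm of BMO. For the behaviour of greedy approximation in $L_\infty$, and for algorithms with free coefficients, see Oswald [16] and Guha and Harb [9]. We know of no earlier result that closes the gaps in (1).

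We prove that the lower bounds in (1) are always the true order. The same holds when derivatives of order $k$ are measured uniformly. We begin with homogeneous spaces and then pass to inhomogeneous spaces on $\mathbb R^d$ and on bounded open sets.

In [11] suitable partial sums of the wavelet expansion are always nearly optimal. Here they are not, since the upper bounds in (1) are sharp for partial sums. The retained coefficients must therefore be changed. We do this by an approximate Carathéodory theorem with error $1/m$ (Theorem 7), which needs neither orthogonality nor compact supports.

Throughout, $\Phi$ is the tensor product system of an $r$-regular multiresolution analysis, with $r\ge k+1$; see Subsection 4.1. Whenever a space of smoothness $s$ is to be approximated or characterized, we assume
$$
r>s,\qquad\text{and for }F^s_{p,q}\text{ also}\quad r>\frac dq-d-s. \tag{2}
$$
Meyer wavelets and sufficiently smooth Daubechies wavelets qualify. On domains we require compact supports.

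Section 2 contains the results on widths, and Section 3 those on approximation spaces. The proofs are given in Section 4. Statements from [11] are numbered as in the preprint version.

### Notation

We fix $k\in\mathbb N_0$ and write $D^kf$ for the vector of all derivatives of order $k$. The space $\dot C^k_0$ consists of the $C^k$-functions on $\mathbb R^d$ for which $D^kf$ vanishes at infinity, modulo polynomials of degree less than $k$. Its norm is
$$
\|f\|:=\sup_x|D^kf(x)| .
$$
For $k=0$ this is $C_0(\mathbb R^d)$ with the uniform norm. We abbreviate $\sigma_m(f):=\sigma_m(f,\Phi)_{\dot C^k_0}$. The space $\dot W^{k+d}_1$ consists of all $f\in\dot C^k_0$ with $D^{k+d}f\in L_1$, normed by $\|D^{k+d}f\,|L_1\|$.

A cube $Q$ has centre $x_Q$ and side length $\ell(Q)$, and $LQ$ is its concentric dilate. The family of half-open dyadic cubes is $\mathcal D$. By $(c_n^*)_{n\ge1}$ we denote the non-increasing rearrangement of $(|c_\lambda|)_\lambda$, and $\|c\,|\ell_{\tau,u}\|:=\|(n^{1/\tau-1/u}c_n^*)_n|\ell_u\|$. Constants in $\lesssim$ and $\asymp$ may depend on $\Phi$ and the fixed parameters, but not on $f$ or $m$.

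## 2 The asymptotic behaviour of the widths in the uniform norm

### 2.1 Homogeneous spaces

The admissible parameters are known, see [17] and [11, Lemma 1].

**Lemma 1.** *Let $0<p<\infty$ and $0<q\le\infty$. Then $\dot B^{k+d/p}_{p,q}\hookrightarrow\dot C^k_0$ if and only if $q\le1$, and $\dot F^{k+d/p}_{p,q}\hookrightarrow\dot C^k_0$ if and only if $p\le1$.*

Here each class modulo polynomials is identified with its unique representative in $\dot C^k_0$.

**Theorem 1.** *Let $0<p<\infty$ and $0<q\le1$. Then*
$$
\sigma_m\big(\dot B^{k+d/p}_{p,q},\dot C^k_0,\Phi\big)\asymp m^{-1/\max(p,q)},\qquad m\in\mathbb N .
$$

**Theorem 2.** *Let $0<p\le1$ and $0<q\le\infty$. Then*
$$
\sigma_m\big(\dot F^{k+d/p}_{p,q},\dot C^k_0,\Phi\big)\asymp m^{-1/p},\qquad m\in\mathbb N .
$$

**Remark 1.** Theorems 3 and 4 of [11] give these rates in the weaker norm of $\dot B^k_{\infty,\infty}$. We obtain them in the norm of $\dot C_0^k$ whenever the embedding exists. For $k=0$ this supplies the endpoint $p_1=\infty$ of [11, Corollary 1].

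The method also applies to a classical space outside both scales.

**Theorem 3.** *For $m\in\mathbb N$,*
$$
\sigma_m\big(\dot W^{k+d}_1,\dot C^k_0,\Phi\big)\asymp
\begin{cases}m^{-1},& d\ge2,\\ 1,& d=1.\end{cases}
$$

**Remark 2.** For $d\ge2$ this implies a weak $\ell_1$ estimate for the wavelet coefficients, of the kind found in [2, 3]. Such an estimate alone does not control the uniform norm, see Theorem 5(ii).

### 2.2 Approximation by partial sums

Define $\widetilde\sigma_m$ like $\sigma_m$, but admit only approximants $\sum_{\lambda\in\Lambda}c_\lambda(f)\psi_\lambda$ with $|\Lambda|\le m$, where the $c_\lambda(f)$ are the wavelet coefficients of $f$.

**Proposition 1.** *Under the assumptions of Theorems 1 and 2, respectively,*
$$
\widetilde\sigma_m\big(\dot B^{k+d/p}_{p,q},\dot C^k_0,\Phi\big)\asymp m^{-\min(\frac1p,\frac1q-1)},\qquad
\widetilde\sigma_m\big(\dot F^{k+d/p}_{p,q},\dot C^k_0,\Phi\big)\asymp m^{1-\frac1p}.
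$$

**Remark 3.** On the unit ball of $\dot B^{d}_{1,1}$, no selection of terms from the expansion gives any uniform rate. Free coefficients give the rate $m^{-1}$.

### 2.3 Inhomogeneous spaces on $\mathbb R^d$ and on bounded open sets

Now $\Phi$ consists of the scaling functions of level $0$ and the wavelets of levels $j\ge0$. On an open set $\Omega$ we restrict these functions, and we define the spaces $Y(\Omega)$ by restriction. The norm of $W^k_\infty(\Omega)$ is $\max_{|\alpha|\le k}\|D^\alpha f\,|L_\infty(\Omega)\|$.

**Theorem 4.** *Let $\Omega=\mathbb R^d$, or let $\Omega\neq\emptyset$ be bounded and open and the wavelets compactly supported. Then Theorems 1 and 2, and Theorem 3 for $d\ge2$, hold with the inhomogeneous spaces $Y(\Omega)$ in place of the homogeneous ones and with $W^k_\infty(\Omega)$ in place of $\dot C^k_0$.*

**Remark 4.** For smoothness $s>k+d/p$, Theorems 6 and 7 of [11] give the same order for the targets $B^k_{\infty,1}$ and $B^k_{\infty,\infty}$, and hence for $W^k_\infty$. It is $m^{-1/p}$ on $\mathbb R^d$ and $m^{-(s-k)/d}$ on bounded sets. Theorem 4 settles the remaining Besov and Lizorkin-Triebel spaces with $p<\infty$.

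## 3 Approximation spaces and the decay of wavelet coefficients

For $s>0$ and $0<u\le\infty$ let $\mathcal A^s_u=\mathcal A^s_u(\dot C^k_0,\Phi)$ be the set of all $f\in\dot C^k_0$ with
$$
\|f\,|\mathcal A^s_u\|:=\big\|\big(n^{s-1/u}\sigma_{n-1}(f)\big)_{n\ge1}\big|\ell_u\big\|<\infty .
$$

**Theorem 5.** *Let $f\in\dot C^k_0$ have the wavelet coefficients $c=c(f)$, normalized as in (5).*

*(i) We have*
$$
c^*_{m+1}\lesssim\sigma_m(f)\quad(m\ge0),\qquad\qquad \sigma_{2m}(f)\lesssim\frac1m\sum_{n>m}c_n^*\quad(m\ge1). \tag{3}
$$

*(ii) Let $0<u\le\infty$. The equivalence $\|f\,|\mathcal A^s_u\|\asymp\|c\,|\ell_{1/s,u}\|$ holds on $\dot C^k_0$ if and only if $s>1$.*

*(iii) Let $0<\tau\le1$, $r>k+d/\tau$, $0<s<1/\tau$ and $0<u\le\infty$. Then, with equivalent quasi-norms,*
$$
\mathcal A^s_u=\big(\dot C^k_0,\dot B^{k+d/\tau}_{\tau,\tau}\big)_{s\tau,u}. \tag{4}
$$

**Remark 5.** By (ii) and Proposition 2 below, the identity $\mathcal A^{1/\tau}_\tau=\dot B^{k+d/\tau}_{\tau,\tau}$ of DeVore, Jawerth and Popov extends to the uniform norm for $\tau<1$, and it fails for $\tau=1$. By (iii), each space $\mathcal A^s_u$ is the same for all sufficiently regular wavelet bases.

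The widths correspond to $u=\infty$. The best possible fine index is as follows.

**Theorem 6.** *Let $Y$ be one of the spaces in Theorems 1–3, with $d\ge2$ in the Sobolev case, and let $m^{-1/t}$ be the order of its widths. Then $Y\hookrightarrow\mathcal A^{1/t}_u$ if and only if $u\ge u_*$. Here $u_*=\infty$ for*
$$
\dot B^{k+d/p}_{p,1}\ \ (p\le1),\qquad \dot F^{k+d}_{1,q},\qquad \dot W^{k+d}_1,
$$
*and $u_*=\max(p,q)$ in all other cases.*

## 4 Proofs

### 4.1 Wavelet isomorphisms

Let $\psi^0$ and $\psi^1$ be the real-valued scaling function and wavelet of an $r$-regular multiresolution analysis on $\mathbb R$. Thus both belong to $C^r$, and their derivatives up to order $r$ decay faster than any power. For $e\in\{0,1\}^d$ put $\psi^e(x):=\prod_i\psi^{e_i}(x_i)$. For $\lambda=(j,z,e)$ with $j\in\mathbb Z$, $z\in\mathbb Z^d$, $e\ne0$, let $Q_\lambda:=2^{-j}(z+[0,1)^d)$ and
$$
\psi_\lambda(x):=2^{-jk}\psi^e(2^jx-z),\qquad c_\lambda(f):=2^{j(k+d)}\int f(x)\,\psi^e(2^jx-z)\,dx . \tag{5}
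$$
We call $j$ the level of $\lambda$. The decay of $D^k\psi^e$ gives
$$
\Big\|\sum_{\lambda\text{ of level }j}c_\lambda\psi_\lambda\Big\|\lesssim\sup_{\lambda\text{ of level }j}|c_\lambda| . \tag{6}
$$

Let $P_j$ be the projection onto the $j$-th space of the multiresolution analysis, so that $P_{j+1}f-P_jf$ is the part of level $j$ of the expansion. We use the following facts from [15, Chapters 2, 3]. The operator $P_j$ has a kernel $2^{jd}K(2^jx,2^jy)$, and $D^\alpha_xK(x,y)$ decays rapidly in $|x-y|$ for $|\alpha|\le r$. Polynomials of degree less than $r$ are reproduced by $P_j$ and are orthogonal to the wavelets.

**Lemma 2.** *For $f\in\dot C^k_0$, uniformly in $\lambda$ and $j$,*
$$
|c_\lambda(f)|\lesssim\|f\|,\qquad \|P_jf\|\lesssim\|f\|,\qquad \|f-P_0f\,|W^k_\infty(\mathbb R^d)\|\lesssim\|f\| .
$$
*Moreover, $\|f-P_jf\|+\|P_{-j}f\|\to0$ as $j\to\infty$.*

**Proof.** Let $T_x$ be the Taylor polynomial of $f$ of degree $k-1$ at $x$, with $T_x=0$ if $k=0$. Then $|f(y)-T_x(y)|\lesssim|x-y|^k\|f\|$. Subtracting $T_x$ under the integrals gives the bound for $c_\lambda(f)$, and also
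$$
|D^\alpha(P_jf-T_x)(x)|\lesssim2^{j(|\alpha|-k)}\|f\|,\qquad|\alpha|\le k .
$$
This yields the other two bounds.

For $f\in C_c^\infty$, the Taylor polynomial of degree $k$ gives $\|f-P_jf\|=O(2^{-j})$, and the kernel estimate gives $\|P_{-j}f\|=O(2^{-j(k+d)})$. Finally, $C_c^\infty$ is dense in $\dot C^k_0$. This follows by cutting off and mollifying, since $D^if(x)=o(|x|^{k-i})$ at infinity for $i\le k$. ∎

In particular, $f\in\dot C^k_0$ is determined by $c(f)$. If $c(f)\in\ell_1$, then $f=\sum_\lambda c_\lambda(f)\psi_\lambda$ in $\dot C^k_0$. We put
$$
\|c\,|b_{p,q}\|:=\Big(\sum_j\Big(\sum_{\lambda\text{ of level }j}|c_\lambda|^p\Big)^{q/p}\Big)^{1/q},\qquad
\|c\,|f_{p,q}\|:=\Big\|\Big(\sum_\lambda\frac{|c_\lambda|^q\chi_{Q_\lambda}}{|Q_\lambda|^{q/p}}\Big)^{1/q}\Big|L_p\Big\| .
$$

**Proposition 2** ([8], [11, Propositions 1–4 and Theorem 8]). *Assume (2), and let the parameters be as in Theorems 1 and 2.*

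*(i) The map $f\mapsto c(f)$ is an isomorphism of $\dot B^{k+d/p}_{p,q}$ onto $b_{p,q}$, and of $\dot F^{k+d/p}_{p,q}$ onto $f_{p,q}$. For the inhomogeneous spaces one keeps the levels $j\ge0$ and adds the $\ell_p$-norm of the scaling coefficients of level $0$.*

*(ii) We have $f_{p,q}\hookrightarrow\ell_{p,u}$ if and only if $u\ge\max(p,q)$.*

### 4.2 Grids

A *grid* is a family of half-open cubes consisting, for some $L>0$ and each $j\in\mathbb Z$, of a tiling of $\mathbb R^d$ by cubes of side $L2^{-j}$. Each cube must be the union of $2^d$ cubes of the next tiling, its *children*. Two cubes of a grid are therefore nested or disjoint. The next lemma is a version of the three lattice theorem, see [14].

**Lemma 3.** *For odd $L\in\mathbb N$, the family $\{LQ:Q\in\mathcal D\}$ is a disjoint union of $L^d$ grids.*

**Proof.** The family consists of the cubes $2^{-j}(z+[0,L)^d)$ with $j\in\mathbb Z$, $z\in\mathbb Z^d$. Since $2$ is invertible modulo $L$, we can sort them by the class of $2^{-j}z$ in $(\mathbb Z/L\mathbb Z)^d$. The cubes of one level and one class tile $\mathbb R^d$. Bisection produces the cubes with parameters $(j+1,2z+Le)$, $e\in\{0,1\}^d$, and these lie in the same class. ∎

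In the next lemma a few linear conditions prevent errors from accumulating along nested cubes. Cancelling the accumulated error at selected cubes is in the spirit of [4, 7].

**Lemma 4.** *Let $S$ be a finite subset of a grid, and let $0<\delta\le1$. For $R\in S$ let $v_R:\mathbb R^d\to\mathbb R^N$ vanish outside $R$ and satisfy*
$$
|v_R(x)|\le1,\qquad |v_R(x)-v_R(y)|\le\big(|x-y|/\ell(R)\big)^\delta .
$$
*Then for each $K\in\mathbb N$ there is a subspace $V\subset\mathbb R^S$ of codimension at most $N|S|/K$ such that*
$$
\sup_x\Big|\sum_{R\in S}h_Rv_R(x)\Big|\le(K+C_{d,\delta})\max_R|h_R|,\qquad h\in V .
$$

**Proof.** The *depth* of $R\in S$ is the number of cubes of $S$ containing $R$. Sort $S$ by depth modulo $K$, and let $S_0$ be a smallest of the $K$ classes, possibly empty. Then $|S_0|\le|S|/K$. Define $V$ by the conditions
$$
\sum_{R'\in S,\ R'\supseteq R}h_{R'}v_{R'}(x_R)=0,\qquad R\in S_0 .
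$$
Let $h\in V$ with $\max|h_R|\le1$, and fix $x$. The cubes of $S$ containing $x$ form a chain $R_1\supset\dots\supset R_n$, in which $R_i$ has depth $i$. If $n<K$, the claim is trivial. Otherwise $R_i\in S_0$ for some $i>n-K$. The terms after the $i$-th contribute at most $K$. For the others,
$$
\Big|\sum_{l\le i}h_{R_l}v_{R_l}(x)\Big|=\Big|\sum_{l\le i}h_{R_l}\big(v_{R_l}(x)-v_{R_l}(x_{R_i})\big)\Big|\le\sum_{l\le i}\big(\sqrt d\,2^{l-i}\big)^\delta\le C_{d,\delta}.\qquad∎
$$

### 4.3 An approximate Carathéodory theorem

**Theorem 7.** *Let $M>d$ and $0<\delta\le1$. Let the functions $u_Q:\mathbb R^d\to\mathbb R^N$, $Q\in\mathcal D$, satisfy*
$$
|u_Q(x)|\le\Big(1+\frac{|x-x_Q|}{\ell(Q)}\Big)^{-M},\qquad |u_Q(x)-u_Q(y)|\le\Big(\frac{|x-y|}{\ell(Q)}\Big)^\delta .
$$
*For each nonnegative $w\in\ell_1(\mathcal D)$ and each $m\in\mathbb N$ there is a nonnegative $w'$ with at most $m$ nonzero entries such that*
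$$
\sup_x\Big|\sum_Q(w_Q-w'_Q)\,u_Q(x)\Big|\le\frac Cm\,\|w\,|\ell_1\| .
$$
*The constant $C$ depends only on $d,M,\delta,N$.*

**Proof.** *Step 1.* We claim that for every finite $S\subset\mathcal D$ there is a subspace $V\subset\mathbb R^S$ of codimension at most $|S|/8$ with
$$
\sup_x\Big|\sum_{Q\in S}h_Qu_Q(x)\Big|\le C_0\max_Q|h_Q|,\qquad h\in V, \tag{7}
$$
where $C_0$ does not depend on $S$.

Fix a Lipschitz function $0\le\theta\le1$ which equals $1$ on $[-\frac14,\frac14]^d$ and vanishes outside $(-\frac12,\frac12)^d$. Put
$$
\theta_{Q,i}(x):=\theta\Big(\frac{x-x_Q}{3^i\ell(Q)}\Big),\qquad \theta_{Q,-1}:=0,\qquad u_{Q,i}:=(\theta_{Q,i}-\theta_{Q,i-1})\,u_Q,\qquad i\ge0 .
$$
Then $u_Q=\sum_{i\ge0}u_{Q,i}$, and $u_{Q,i}$ vanishes outside $R=3^iQ$. Moreover,
$$
|u_{Q,i}|\lesssim3^{-iM},\qquad |u_{Q,i}(x)-u_{Q,i}(y)|\lesssim3^{i\delta}\big(|x-y|/\ell(R)\big)^\delta .
$$
Choose $\kappa\in(0,1)$ so small that $M':=(1-\kappa)M-\kappa\delta>d$. The geometric mean of these bounds, with weights $1-\kappa$ and $\kappa$, shows that a fixed multiple of $3^{iM'}u_{Q,i}$ satisfies the hypotheses of Lemma 4 with exponent $\kappa\delta$.

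For each $i$, split $\{3^iQ:Q\in S\}$ among the $3^{id}$ grids of Lemma 3. Apply Lemma 4 to each part with $K_i:=16N(i+1)^2$. Each resulting subspace imposes linear conditions on $h\in\mathbb R^S$; let $V$ be defined by all of them. Then
$$
\operatorname{codim}V\le\sum_{i\ge0}\frac{N|S|}{K_i}=\frac{\pi^2}{96}|S|\le\frac{|S|}8 .
$$
Inequality (7) holds with $C_0\lesssim\sum_i3^{i(d-M')}(K_i+C_{d,\kappa\delta})<\infty$.

*Step 2.* We remove a fixed proportion of the entries. This is rounding at an extreme point, as in the method of Beck and Fiala [1].

Let $w\ge0$ have exactly $n\ge16$ nonzero entries, with sum at most $1$. The set $S:=\{Q:0<w_Q\le2/n\}$ has at least $n/2\ge8$ elements. Add the condition $\sum_Qh_Q=0$ to those defining $V$. The resulting subspace $V'$ has dimension at least $\frac78|S|-1\ge\frac34|S|$.

Let $h$ be an extreme point of the polytope
$$
\{h\in V':\ |h_Q|\le w_Q\text{ for all }Q\in S\}.
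$$
Then $|h_Q|=w_Q$ for at least $\dim V'$ cubes. Otherwise some nonzero element of $V'$ would vanish at all these cubes, and $h$ could be moved along it in both directions. After replacing $h$ by $-h$ if necessary, we have $h_Q=-w_Q$ for at least $\frac38|S|\ge\frac3{16}n$ cubes.

Extend $h$ by zero. Then $w+h$ is nonnegative, has the same sum as $w$, and has at most $\frac{13}{16}n$ nonzero entries. By (7), passing from $w$ to $w+h$ causes an error of at most $2C_0/n$.

*Step 3.* Let $\|w\,|\ell_1\|=1$. For $m<16$ take $w'=0$. Otherwise first truncate $w$ to a finite set, with error at most $1/m$. Then repeat Step 2 until at most $m$ entries remain. The support sizes $n$ at which Step 2 is used exceed $m$, and each is at most $13/16$ times the preceding one. The errors of these steps therefore add up to at most $\frac{16}3\cdot2C_0/m$. ∎

### 4.4 Estimates from below

If $g\in\Sigma_m$, then $f-g$ and $f$ have the same coefficients with at most $m$ exceptions. So Lemma 2 gives
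$$
\sigma_m(f)\gtrsim c^*_{m+1}(f). \tag{8}
$$

**Example 1.** Let $f$ be the sum of $m+1$ distinct wavelets $\psi_\lambda$ with the same $e$. Then $\sigma_m(f)\gtrsim1$ by (8). If all have the same level, then $c(f)$ has quasi-norm $(m+1)^{1/p}$ in $b_{p,q}$ and in $f_{p,q}$, and $\|f\,|\dot W_1^{k+d}\|\lesssim m+1$. If their levels are pairwise different, then $\|c(f)\,|b_{p,q}\|=(m+1)^{1/q}$. This proves the lower bounds in Theorems 1 and 2, and in Theorem 3 for $d\ge2$.

**Example 2.** Fix $e\ne0$ and $\alpha$ with $|\alpha|=k$. Points whose coordinates are fractions with odd denominators are dense. Hence there are $x_0\in\mathbb R^d$ and $a\in\mathbb N$ with
$$
\beta:=D^\alpha\psi^e(x_0)\ne0,\qquad(2^a-1)x_0\in\mathbb Z^d .
$$
The indices $\lambda_i:=(ai,(2^{ai}-1)x_0,e)$, $i\in\mathbb N$, satisfy $D^\alpha\psi_{\lambda_i}(x_0)=\beta$. For $f_n:=\sum_{i=1}^n\psi_{\lambda_i}$ we have
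$$
\|c(f_n)|b_{p,q}\|=n^{1/q},\qquad \|c(f_n)|f_{p,q}\|\lesssim n^{1/p},\qquad \|f_n|\dot W^{k+d}_1\|\lesssim n. \tag{9}
$$
For the middle bound, note that the cubes $Q_{\lambda_i}$ have different sizes. The $p$-th power of the function in the definition of $f_{p,q}$ is therefore $\lesssim\sum_i|Q_{\lambda_i}|^{-1}\chi_{Q_{\lambda_i}}$.

Let $0\le m<n$ and $g\in\Sigma_m$. Divide $\{1,\dots,n\}$ into $m+1$ blocks of consecutive integers, each of length at least $\lfloor n/(m+1)\rfloor$. For some block $\{i_1,\dots,i_2\}$, the function $g$ has no term with level in $[ai_1,ai_2]$. Then
$$
\big|D^\alpha(P_{ai_2+1}-P_{ai_1})(f_n-g)(x_0)\big|\ge|\beta|\,\lfloor n/(m+1)\rfloor .
$$
By Lemma 2, $\sigma_m(f_n)\gtrsim n/(m+1)$. In particular,
$$
\|f_n\|\gtrsim n,\qquad\|f_n\,|\mathcal A^1_u\|\gtrsim n(\log n)^{1/u}\quad(u<\infty). \tag{10}
$$

### 4.5 Proof of Theorem 5

*Step 1. Proof of (i).* The first inequality is (8). Let $c\in\ell_1$. For each fixed $e$ we apply Theorem 7 with $\delta=1$, $w_{Q_\lambda}=|c_\lambda|$, and with $u_{Q_\lambda}$ a fixed multiple of $\operatorname{sgn}(c_\lambda)D^k\psi_\lambda$. Complex vectors are regarded as real vectors of twice the length. We allow $\lfloor2^{-d}m\rfloor$ terms for each $e$, and use the zero approximant if $m<2^d$. This gives
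$$
\sigma_m(f)\lesssim m^{-1}\|c\,|\ell_1\|,\qquad m\in\mathbb N. \tag{11}
$$
Now retain the $m$ largest terms of $f$ and apply (11) to the rest. This is the second inequality in (3).

*Step 2. Proof of (iii).* Let $0<\tau\le1$. Since $c_m^*\le m^{-1/\tau}\|c|\ell_\tau\|$, we have $\sum_{n>m}c_n^*\le m^{1-1/\tau}\|c|\ell_\tau\|$. Hence (3) and (11) give the Jackson inequality
$$
\sigma_m(f)\lesssim m^{-1/\tau}\|c\,|\ell_\tau\|,\qquad m\in\mathbb N. \tag{12}
$$
Lemma 2 gives the Bernstein inequality $\|c(g)|\ell_\tau\|\lesssim m^{1/\tau}\|g\|$ for $g\in\Sigma_m$. By Proposition 2, $\|c(\cdot)|\ell_\tau\|$ is an equivalent quasi-norm on $\dot B^{k+d/\tau}_{\tau,\tau}$. Jackson and Bernstein inequalities of the same order $1/\tau$ imply (4) for all $0<s<1/\tau$ and $0<u\le\infty$, see [6, Chapter 7].

*Step 3. Proof of (ii).* The bound $\|c|\ell_{1/s,u}\|\lesssim\|f|\mathcal A^s_u\|$ always holds, by (8). Let $s>1$. Then $\|f\|\lesssim\|c|\ell_1\|\lesssim\|c|\ell_{1/s,u}\|$, and (3) implies
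$$
2^{ls}\sigma_{2^{l+1}}(f)\lesssim\sum_{i\ge l}2^{-(i-l)(s-1)}\,2^{is}c^*_{2^i},\qquad l\ge0 .
$$
Convolution with a geometrically decaying sequence is bounded on every $\ell_u$. This proves the converse bound.

For $s<1$, and for $s=1$ with $u<\infty$, the equivalence fails by (10), because $\|c(f_n)|\ell_{1/s,u}\|\asymp n^s$. For $s=1$, $u=\infty$, consider $\sum_{i\le n}i^{-1}\psi_{\lambda_i}$. Its coefficients have quasi-norm $1$ in $\ell_{1,\infty}$, while its norm in $\dot C^k_0$ is at least $|\beta|\log n$. ∎

### 4.6 Proofs of Theorems 1–3 and Proposition 1

**Proof of Theorem 1.** If $p\le q$, then $b_{p,q}\hookrightarrow\ell_q$, and (12) applies.

Let $q<p$. Denote by $(c^*_{j,i})_{i\ge1}$ the rearranged coefficients of level $j$. Write $f=f'+f''$, where $f'$ contains the $m$ largest terms of each level. By (6) and $q\le1$,
$$
\|f''\|^q\lesssim\sum_j(c^*_{j,m})^q .
$$
We estimate $f'$ by (12) with $\tau=q$. Together these bounds give
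$$
\sigma_m(f)^q\lesssim\sum_j\frac1m\sum_{i\le m}(c^*_{j,i})^q .
$$
Take the $\ell_{p/q}$-norm with respect to $m$. Since $p/q>1$, the triangle inequality and Hardy's inequality yield
$$
\Big(\sum_{m\ge1}\sigma_m(f)^p\Big)^{1/p}\lesssim\|c\,|b_{p,q}\| . \tag{13}
$$
As $\sigma_m(f)$ is non-increasing, the upper bound follows. ∎

For $p<1$, Theorem 2 follows from $f_{p,q}\hookrightarrow\ell_{p,\infty}$ and (3). The case $p=1$ and Theorem 3 need a further lemma. For a finite positive Borel measure $\mu$ on $\mathbb R^d$ and a cube $R$, put
$$
b(R):=\inf_{x\in\mathbb R^d}\int_R\frac{|x-y|}{\ell(R)}\,d\mu(y).
$$
The count of branching cubes in the proof follows an idea of [3].

**Lemma 5.** *Let $\varepsilon>0$, and let $R$ run through a grid. With constants depending only on $d$,*
$$
\sup_x\sum_{R\ni x,\ \mu(R)\le\varepsilon}b(R)\lesssim\varepsilon,\qquad\qquad
\sum_{\mu(R)>\varepsilon}\min\big(b(R),\varepsilon\big)\lesssim\mu(\mathbb R^d).
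$$

**Proof.** *Step 1.* Fix $x$. The cubes in the first sum are nested, so their union $U$ has $\mu(U)\le\varepsilon$. For every $y$ we have $\sum_{R\ni x,y}|x-y|/\ell(R)\le2\sqrt d$. Integration over $y\in U$ gives the first estimate.

*Step 2.* For each cube $R$ choose a child $R^{(1)}$ of largest measure. Denote the iterates by $R^{(i)}$, with $R^{(0)}=R$, and put $\nu(R):=\mu(R\setminus R^{(1)})$. Using the point $x\in\bigcap_i\overline{R^{(i)}}$ in the definition of $b(R)$, we find
$$
b(R)\le\sqrt d\,\sum_{i\ge0}2^{-i}\nu(R^{(i)}).
$$
Let $T:=\{R^{(i)}:\mu(R)>\varepsilon,\ i\ge0\}$. For fixed $i$ the map $R\mapsto R^{(i)}$ is injective. Hence it suffices to prove
$$
\sum_{J\in T}\min\big(2^{-i}\nu(J),\varepsilon\big)\lesssim2^{-i/2}\mu(\mathbb R^d),\qquad i\ge0. \tag{14}
$$

*Step 3.* We show that the sets $J\setminus J^{(1)}$ with $J\in T$ and $\nu(J)\le\varepsilon$ are pairwise disjoint. Otherwise there are two such cubes with $J_1\subset J_2\setminus J_2^{(1)}$. Write $J_1=R^{(l)}$ with $\mu(R)>\varepsilon$. If $R\supseteq J_2$, then $J_2$ is one of the iterates of $R$. This forces $J_1\subset J_2^{(1)}$, which is impossible. So $R$ lies in the child of $J_2$ containing $J_1$. But then $\nu(J_2)\ge\mu(R)>\varepsilon$, a contradiction.

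These cubes therefore contribute at most $2^{-i}\mu(\mathbb R^d)$ to (14).

*Step 4.* If $\nu(J)>\rho>0$, then $J$ has two children of measure greater than $2^{-d}\rho$. Take $n$ such cubes, together with two such children of each. Under inclusion they form a finite forest with $n$ branching vertices, and hence with more than $n$ leaves. The leaves are disjoint cubes of measure greater than $2^{-d}\rho$. Thus
$$
|\{J:\nu(J)>\rho\}|\le2^d\mu(\mathbb R^d)/\rho .
$$
Summing over $\rho=2^l\varepsilon$, $l\ge0$, gives $\sum_{\nu(J)>\varepsilon}\nu(J)^{1/2}\lesssim\varepsilon^{-1/2}\mu(\mathbb R^d)$. Since $\min(2^{-i}\nu,\varepsilon)\le2^{-i/2}(\varepsilon\nu)^{1/2}$, we obtain (14). ∎

**Proof of Theorem 2 for $p=1$ and of Theorem 3.** Let $Y=\dot F^{k+d}_{1,\infty}$, which contains all $\dot F^{k+d}_{1,q}$, or let $Y=\dot W^{k+d}_1$ with $d\ge2$. We have to show $Y\hookrightarrow\mathcal A^1_\infty$.

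*Step 1. Reduction to compact supports.* By (2) we have $r>k+d$, so $r>k+d/\tau$ for some $\tau<1$. By (4), the space $\mathcal A^1_\infty$ is unchanged if $\Phi$ is replaced by a Daubechies system of at least the same regularity. We may therefore assume that all $\psi^e$ are supported in a closed cube $B$.

Choose an odd $L$ such that $B$ lies in the interior of the concentric dilate $R_0$ of $[0,1)^d$ by the factor $L$. Then $\operatorname{supp}\psi_\lambda\subset R_\lambda:=LQ_\lambda$. For $f\in Y$ we shall find a measure $\mu$ with
$$
\mu(\mathbb R^d)\lesssim\|f\,|Y\|,\qquad |c_\lambda(f)|\lesssim b(R_\lambda)\quad\text{for all }\lambda. \tag{15}
$$

*Step 2. The Lizorkin-Triebel case.* Put $d\mu:=G\,dy$, where $G:=\sup_\lambda|c_\lambda|\,|Q_\lambda|^{-1}\chi_{Q_\lambda}$. Then (15) follows from Proposition 2 and from the inequality $\int_Q|x-y|\,dy\ge|Q|\,\ell(Q)/4$, valid for all $x$.

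*Step 3. The Sobolev case.* Put $d\mu:=|D^{k+d}f|\,dy$. By translation and dilation we may assume $Q_\lambda=[0,1)^d$. After permuting the coordinates, let $e_1=1$. The moment conditions give $\psi^e=\partial_1^{k+d}\Theta$, with a Lipschitz function $\Theta$ supported in $B$.

Fix $\eta\in C^\infty_c$, supported in the interior of $R_0$, with $\eta=1$ near $B$. Given $x\in\mathbb R^d$, put
$$
\zeta(y):=\Theta(x)\,(y_2-x_2)\,\eta(y).
$$
This is where $d\ge2$ is used. Note that $\zeta=0$ if $x\notin B$. The functions $\Theta-\partial_2\zeta$ and $\partial_1\zeta$ are supported in $R_0$ and vanish at $x$. Their Lipschitz constants are bounded independently of $x$. Integration by parts gives
$$
(-1)^{k+d}c_\lambda(f)=\int\partial_1^{k+d}f\,(\Theta-\partial_2\zeta)\,dy+\int\partial_1^{k+d-1}\partial_2f\ \partial_1\zeta\,dy .
$$
Hence $|c_\lambda(f)|\lesssim\int_{R_0}|x-y|\,d\mu(y)$ for every $x$. This proves (15).

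*Step 4. Conclusion.* Normalize $\mu(\mathbb R^d)=1$ and put $\varepsilon:=1/m$. Split the indices into three sets:
$$
\begin{aligned}
\Lambda_1&:=\{\lambda:\mu(R_\lambda)>\varepsilon,\ b(R_\lambda)>\varepsilon\},\\
\Lambda_2&:=\{\lambda:\mu(R_\lambda)>\varepsilon,\ b(R_\lambda)\le\varepsilon\},\\
\Lambda_3&:=\{\lambda:\mu(R_\lambda)\le\varepsilon\}.
\end{aligned}
$$
Apply Lemma 5 to each of the $L^d$ grids of Lemma 3. With (15) we obtain
$$
|\Lambda_1|\le Cm,\qquad \sum_{\lambda\in\Lambda_2}|c_\lambda|\lesssim1,\qquad \sup_x\sum_{\lambda\in\Lambda_3}|c_\lambda|\,|D^k\psi_\lambda(x)|\lesssim\frac1m ,
$$
where $C\in\mathbb N$ is a constant. In particular, $\sum_\lambda c_\lambda D^k\psi_\lambda(x)$ converges absolutely for each $x$. By Lemma 2 its sum is $D^kf(x)$.

We keep the terms in $\Lambda_1$, approximate the sum over $\Lambda_2$ by (11), and discard $\Lambda_3$. This gives $\sigma_{(C+1)m}(f)\lesssim1/m$. For $m=1$ all indices lie in $\Lambda_3$, so that also $\|f\|\lesssim1$. Hence $Y\hookrightarrow\mathcal A^1_\infty$.

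*Step 5. The Sobolev case for $d=1$.* The upper bound is $\|f\|\le\|f^{(k+1)}|L_1\|$. For the lower bound write $\psi^1=\Theta^{(k+1)}$, with $\Theta$ rapidly decaying. Then
$$
c_{(j,z,1)}(f)=(-1)^{k+1}\int f^{(k+1)}(x)\,\Theta(2^jx-z)\,dx .
$$
Choose $x_0$, $a$ and $\lambda_i$ as in Example 2, but now with $\Theta(x_0)\ne0$. Let $f^{(k)}$ be a mollification of $\chi_{[x_0,x_0+1]}$, so that $\|f^{(k+1)}|L_1\|\le2$. As the mollifier concentrates, $|c_{\lambda_i}(f)|$ tends to $|\Theta(x_0)-\Theta(x_0+2^{ai})|$. Thus arbitrarily many coefficients can be made larger than $|\Theta(x_0)|/2$, and (8) applies. ∎

**Proof of Proposition 1.** By (6), the error of a partial sum is bounded by the $b_{\infty,1}$-norm of the omitted coefficients. The upper bounds therefore follow from [11, Theorems 3, 4 and Remark 14] with $p_1=\infty$, $q_1=1$.

If at most $m$ terms are removed from $f_{2m}$, the derivative $D^\alpha$ of the remainder has modulus at least $m|\beta|$ at $x_0$. By (9) this gives the lower bounds $m^{1-1/q}$ and $m^{1-1/p}$, respectively. The lower bound $m^{-1/p}$ comes from Example 1. ∎

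### 4.7 Proof of Theorem 4

*Step 1. Estimate from above.* Let $\|f\,|Y(\mathbb R^d)\|\le1$, and put $p=1$ in the Sobolev case. Let $m^{-1/t}$ be the asserted rate, so that $t\ge p$.

The scaling coefficients of $f$ are bounded in $\ell_p$. Keeping the $m$ largest of them approximates $P_0f$ in $W^k_\infty(\mathbb R^d)$ with error $\lesssim m^{-1/p}$.

Put $\tilde f:=f$ in the Sobolev case and $\tilde f:=f-P_0f$ otherwise. Then $\tilde f$ is bounded in the corresponding homogeneous space, and $(1-P_0)\tilde f=(1-P_0)f$. By Theorems 1–3 there is a combination $g$ of $m$ wavelets with $\|\tilde f-g\|\lesssim m^{-1/t}$. The function $(1-P_0)g$ is a combination of at most $m$ wavelets of levels $j\ge0$. By Lemma 2,
$$
\|(1-P_0)f-(1-P_0)g\,|W^k_\infty(\mathbb R^d)\|\lesssim m^{-1/t}.
$$
For bounded $\Omega$ we extend $f$, apply this estimate, and restrict.

*Step 2. Estimate from below.* We use Example 1 with levels $j\ge0$. The same bounds hold for the inhomogeneous quasi-norms. For bounded $\Omega$, choose the wavelets with supports in a fixed ball contained in $\Omega$. For these indices the Taylor argument of Lemma 2 gives $|c_\lambda(v)|\lesssim\|v\,|W^k_\infty(\Omega)\|$. The proof of (8) then applies unchanged. ∎

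### 4.8 Proof of Theorem 6

*Step 1. Sufficiency.* For $u=\infty$ this is contained in Theorems 1–3. For Besov spaces with $q<p$, inequality (13) gives $Y\hookrightarrow\mathcal A^{1/p}_p$. For $p\le q<1$, the embedding $b_{p,q}\hookrightarrow\ell_q$ and Theorem 5(ii) give $Y\hookrightarrow\mathcal A^{1/q}_q$. The spaces $\mathcal A^s_u$ increase with $u$.

For Lizorkin-Triebel spaces with $p<1$, Theorem 5(ii) and Proposition 2(ii) give both sufficiency and necessity.

*Step 2. Necessity in the other cases.* The space $b_{p,q}$ contains $\ell_p$, on a single level, and $\ell_q$, with one entry on each level. By (8), an embedding of the Besov space into $\mathcal A^{1/t}_u$ forces $\ell_t\hookrightarrow\ell_{t,u}$ for $t=\max(p,q)$. Hence $u\ge t$.

For the three families listed in the theorem we have $t=1$, and $\|f_n|Y\|\lesssim n$ by (9). Inequality (10) then excludes every $u<\infty$. ∎
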